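# Locating the power at which pseudo posteriors overfit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a draw from a pseudo posterior distribution fits the data better than the true density. For independent observations from a model satisfying a Bernstein-type condition, this is decided by a critical power of the likelihood, which lies in $(0,1/2]$ and is defined through one observation. Below it, the likelihood ratio of the draw has a moment bounded by one for every prior and sample size, and slightly enlarged likelihood credible sets are confidence sets. Above it, their coverage tends to zero for suitable priors on the product model. We compute the critical power for one-parameter exponential families with a compact parameter interval, and bound it sharply for models with bounded likelihood ratios.

## 1. Introduction

Given a prior $\Pi$ on a set of densities and an observation $X$ with density $q$, the *pseudo posterior* of power $\rho>0$ is

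$$d\Pi_\rho(p|\,X)\propto p^\rho(X)\,d\Pi(p).\tag{1}$$

Kruijer and van der Vaart [9], following [19], show that for $\rho<1$ its contraction to $q$ requires only prior mass near $q$. They also remark that little is known about the frequentist meaning of its spread. In this note we measure the spread on the scale of the likelihood, and ask: *for which powers is it true, whatever the prior, that a draw from (1) does not fit the data much better than $q$?*

This is a question about coverage. The sets $\{p: p(X)\ge\tau\}$ have the least prior mass for their credibility (cf. [7]), and such a set misses $q$ only if all its members have a larger likelihood than $q$.

We consider independent observations with densities in a set $\mathcal P$ that satisfies condition (2) below. The answer is given by a number $\rho^*(\mathcal P)\in(0,1/2]$. For $\rho<\rho^*$ there is an $s>0$ such that

$$\mathrm E\int\Bigl(\frac pq\Bigr)^s(X)\,d\Pi_\rho(p|\,X)\le1$$

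for all priors, true densities and sample sizes. Neither prior mass nor entropy enters. For $\rho^*<\rho\le1$ there are priors on the product model under which the log likelihood ratio of a draw tends to infinity. We do not treat $\rho=\rho^*$.

In a one-parameter exponential family on a compact interval, $\rho^*$ is the infimum of the points where the Hellinger transforms of pairs of densities are minimal. It is strictly below $1/2$ unless the family is a normal location family. For example, in Poisson regression with means in $[\lambda,\lambda e^B]$ it equals

$$r(B)=\frac1B\log\frac{B}{1-e^{-B}}.$$

The same number is the best lower bound over all models with likelihood ratios at most $e^B$.

The posterior distribution of the likelihood ratio was proposed for testing in [6]. It has been calibrated asymptotically for parametric models [1], and exactly under invariance [14]. Coverage results for nonparametric posteriors and pseudo posteriors, such as [12, 15], impose conditions on the prior and the truth. Likelihood regions with guaranteed coverage can be obtained from sample splitting or from the marginal likelihood [8, 16], but their thresholds are not posterior quantiles.

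Closest in method is the work on generalization by Gibbs distributions. In Gaussian regression the mean of the log likelihood ratio can be handled by Stein's identity, as in [11]. Identities for the mean generalization error are given in [2], and the localization method of [5] applies for sufficiently small powers. Prior-free exponential bounds are derived in [13] from concentration of the log norming constant, an idea that we also use. For a fixed power those bounds are of order $n$ on the log likelihood scale, whereas ours are of order one. We know of no earlier determination of the critical power of a general model.

## 2. One observation

Let $\mathcal P$ be a set of at least two distinct, strictly positive probability densities relative to a $\sigma$-finite measure $\mu$, with $(x,p)\mapsto p(x)$ jointly measurable. As in [9], write

$$\rho_t(p,q)=\int p^tq^{1-t}d\mu,\quad KL(p,q)=\int q\log\frac qp\,d\mu,\quad h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu.$$

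We assume that, for some $\delta\in(0,1]$ and $\kappa\ge1$,

$$\rho_{-\delta}(p,q)\le1+\delta\kappa\,h^2(p,q),\qquad p,q\in\mathcal P.\tag{2}$$

Fix $q\in\mathcal P$ and a prior $w$ on $\mathcal P$, and let $X$ have density $q$. Denote the pseudo posterior by $w_t(\cdot|\,X)$, and put

$$\ell_p=\log\frac pq(X),\qquad\psi(t)=\log\int e^{t\ell_p}dw(p),\qquad\bar h^2=\int h^2(p,q)\,dw(p).$$

The mean overfit at power $t$ is

$$m_{w,q}(t)=\mathrm E\psi'(t)=\mathrm E\int\ell_p\,dw_t(p|\,X).$$

We define the *critical power* by

$$\rho^*(\mathcal P)=\sup\{t\in[0,1): m_{w,q}(t)\le0\text{ for all }w\text{ and }q\}.$$

To control these quantities, let $\Phi(u)=e^u-1+(e^{-\delta u}-1)/\delta$ and $A=\int\Phi(\ell_p)\,dw(p)$. The function $\Phi$ is convex, vanishes at zero, and dominates both $e^u-1-u$ and $\delta u^2/2$. Hence (2) gives

$$h^2\le KL\le\kappa h^2\le2\kappa,\qquad \mathrm EA\le\kappa\bar h^2.\tag{3}$$

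Both $\psi(1)$ and $\psi(-\delta)$ are at most $\log D$, where $D=A+1+1/\delta$. Since $\psi$ is convex and $\psi(0)=0$,

$$|\psi(t)|\le\frac{\log D}{\delta},\qquad|\psi'(t)|\le\frac{2\log D}{\delta(1-t)},\qquad0\le t<1.\tag{4}$$

In particular, $m=m_{w,q}$ is finite and nondecreasing on $[0,1)$.

For $p\ne q$ the Hellinger transform $t\mapsto\rho_t(p,q)$ has a unique minimizer $t(p,q)\in(0,1)$, and $t(q,p)=1-t(p,q)$. Let $t^*(\mathcal P)$ be the infimum of these minimizers over pairs in $\mathcal P$.

**Lemma 2.1.** *Under (2), $1/(2\kappa)\le\rho^*(\mathcal P)\le t^*(\mathcal P)\le1/2$.*

*Proof.* By Jensen's inequality and (3),

$$\mathrm E\psi(1/2)\le\log(1-\bar h^2/2)\le-\bar h^2/2,\qquad \mathrm E\psi(t)\ge-t\kappa\bar h^2.$$

Thus $\mathrm E\psi(t)\ge\mathrm E\psi(1/2)$ for $t<1/(2\kappa)$, and $m(t)\le0$ by convexity.

Next let $w$ give mass $\pi$ to $p$ and $1-\pi$ to $q$. As $\pi\downarrow0$, dominated convergence gives $m(t)/\pi\to\mathrm E\ell_pe^{t\ell_p}$. This is the derivative of the Hellinger transform, and is positive for $t>t(p,q)$. The last inequality follows by interchanging $p$ and $q$. □

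The next lemma shows that below the critical power the mean overfit is negative by a definite amount, and that the same quantity bounds the fluctuations. Put

$$U_t=e^{\psi(t)},\qquad V_t=\int h^2(p,q)\,dw_t(p|\,X),$$

and write $\operatorname{Ent}Y=\mathrm EY\log Y-\mathrm EY\log\mathrm EY$.

**Lemma 2.2.** *Assume (2) and let $0<a<\rho^*$. There are positive constants $c_1,C_1$, depending only on $a,\rho^*,\delta,\kappa$, such that for all $w$ and $q$:*

(i) $m(a)\le-c_1\mathrm EV_a$.

(ii) $\operatorname{Ent}U_t^\lambda\le C_1\lambda^2\,\mathrm E(U_t^\lambda V_t)$, *for $0<t<1$ and $|\lambda|\le\delta/2$.*

*Proof.* Let $\beta=(a+\rho^*)/2$. We first show that there is a constant $K$ with

$$\psi'(a)-\psi'(0)\le\frac A{2\kappa}+K\bigl(\psi'(\beta)-\psi'(a)\bigr).\tag{5}$$

By (4) the left side grows at most logarithmically in $A$. So (5) holds with $K=0$ when $A$ exceeds a constant $A_0$.

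If $A\le A_0$, then (4) bounds $e^{2|\psi(t)|}$ by a constant $C_0$. We have $\psi''(t)=e^{-2\psi(t)}N(t)$, where

$$N(t)=\tfrac12\iint(\ell_p-\ell_{p'})^2e^{t(\ell_p+\ell_{p'})}\,dw(p)\,dw(p'),\qquad N(0)\le2A/\delta.$$

Split the integral according to whether $\ell_p+\ell_{p'}\ge-R$, for $R>0$. This gives $N(t)\le e^RN(t')+e^{-tR}N(0)$ for $0\le t\le a\le t'\le\beta$. Integrating over $t$ and averaging over $t'$, we find

$$\psi'(a)-\psi'(0)\le\frac{C_0^2e^R}{\beta-a}\bigl(\psi'(\beta)-\psi'(a)\bigr)+\frac{2C_0A}{\delta R}.$$

The choice $R=4\kappa C_0/\delta$ proves (5).

Take expectations in (5), and use (3), $m(0)\le-\bar h^2$ and $m(\beta)\le0$. The result is

$$m(a)\le-\bar h^2/(2+2K).$$

For (i) it remains to show that $\mathrm EV_a\lesssim\bar h^2$. The map $u\mapsto\Phi(\log u)$ is convex, and $\Phi(tu)\le\Phi(u)$ for $t\in[0,1]$. Hence

$$\Phi(\log U_t)\le A.\tag{6}$$

By Markov's inequality, $\mathrm P(U_a<1/2)\le\kappa\bar h^2/\Phi(-\log2)$. The claim now follows from $\mathrm Ee^{a\ell_p}\le1$ and

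$$V_a\le2\int h^2(p,q)e^{a\ell_p}dw(p)+2\cdot1\{U_a<1/2\}.$$

For (ii) we use $\operatorname{Ent}Y\le\mathrm E(Y\log Y-Y+1)$ and $ze^z-e^z+1\le z^2e^{|z|}$. Since $u^2e^{\delta|u|/2}\lesssim\Phi(u)$, inequalities (6) and (3) give $\operatorname{Ent}U_t^\lambda\lesssim\lambda^2\bar h^2$. On the other hand $\mathrm E\log U_t\le0$ and $\lambda<1$, so by Jensen's inequality

$$\mathrm E(U_t^\lambda V_t)=\int h^2(p,q)\,\mathrm E\bigl(e^{t\ell_p}U_t^{\lambda-1}\bigr)dw(p)\ge\int h^2(p,q)e^{-tKL(p,q)}dw(p)\ge e^{-2\kappa}\bar h^2.\qquad\square$$

## 3. General result

Now let $X=(X_1,\dots,X_n)$ have independent coordinates with densities $q_i\in\mathcal P$, and let $\Pi$ be any prior on $\mathcal P^n$. For $p\in\mathcal P^n$ write

$$p(X)=\prod_ip_i(X_i),\qquad L_p=\frac{p(X)}{q(X)},\qquad d_n^2(p,q)=\sum_ih^2(p_i,q_i).$$

Priors on the diagonal of $\mathcal P^n$ correspond to i.i.d. sampling. Priors on regression functions are included as well, with random covariates handled by conditioning.

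**Theorem 3.1.** *Assume (2).*

(i) *If $0<\rho<\rho^*(\mathcal P)$, there are $s,c>0$, depending only on $\rho,\rho^*,\delta,\kappa$, such that for all $n$, $\Pi$ and $q\in\mathcal P^n$,*

$$\mathrm E\int L_p^s\,e^{c\,d_n^2(p,q)}\,d\Pi_\rho(p|\,X)\le1.\tag{7}$$

(ii) *If $\rho^*(\mathcal P)<\rho\le1$, there are $q_0\in\mathcal P$, a prior $w$ on $\mathcal P$ and $\eta>0$ with the following property. Let every $q_i$ equal $q_0$, and let $k=k_n\le n$ tend to infinity. Under $\Pi$ let $p_1,\dots,p_k$ be i.i.d. from $w$ and the other $p_i$ equal $q_0$. Then $\Pi_\rho(p:L_p\ge e^{\eta k}|\,X)\to1$ in probability.*

*Proof.* (i) Put $a=(\rho+\rho^*)/2$ and $Z_t=\int L_p^t\,d\Pi(p)$. Suppose first that $\Pi$ is concentrated on a shell $\{j\le d_n^2(p,q)<j+1\}$.

For given $t$ and $i$, let $w^i$ be the distribution of $p_i$ under the pseudo posterior of power $t$ based on all observations except $X_i$. It is independent of $X_i$. Under $\Pi_t(\cdot|\,X)$ the coordinate $p_i$ has distribution $w^i_t(\cdot|\,X_i)$. Moreover, $Z_t$ is the product of a factor free of $X_i$ and the variable $U_t$ formed from $(w^i,q_i,X_i)$. We may therefore apply Lemma 2.2 to each coordinate, given the others.

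By convexity of $t\mapsto\log Z_t$ and part (i) of the lemma,

$$\mathrm E\log\frac{Z_a}{Z_\rho}\le(a-\rho)\,\mathrm E\int\log L_p\,d\Pi_a(p|\,X)\le-c_1(a-\rho)j.\tag{8}$$

Entropy is subadditive under product measures: $\operatorname{Ent}Y\le\sum_i\mathrm E\operatorname{Ent}_iY$, where $\operatorname{Ent}_i$ acts on $X_i$ only ([4], Theorem 4.10). Part (ii) of the lemma thus gives, for $t\in\{\rho,a\}$ and $|\lambda|\le\delta/2$,

$$\operatorname{Ent}Z_t^\lambda\le C_1\lambda^2\,\mathrm E\Bigl(Z_t^\lambda\int d_n^2(p,q)\,d\Pi_t(p|\,X)\Bigr)\le C_1\lambda^2(j+1)\,\mathrm EZ_t^\lambda.$$

The moments $\mathrm EZ_t^\lambda$ are finite for $-\delta\le\lambda\le1$, by Jensen's inequality and (2). The display says that $\lambda^{-1}\log\mathrm EZ_t^\lambda$ has derivative at most $C_1(j+1)$. Integrating from zero, as in Herbst's argument, we obtain for either sign of $\lambda$

$$\log\mathrm EZ_t^\lambda\le\lambda\,\mathrm E\log Z_t+C_1\lambda^2(j+1).\tag{9}$$

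Fix $0<\lambda\le\delta/4$ with $8C_1\lambda\le c_1(a-\rho)$, and set $s=\lambda(a-\rho)$ and $c=c_1s/2$. By Jensen's inequality, the Cauchy–Schwarz inequality, (9) and (8),

$$\mathrm E\int L_p^s\,d\Pi_\rho(p|\,X)\le\mathrm E\Bigl(\frac{Z_a}{Z_\rho}\Bigr)^\lambda\le\bigl(\mathrm EZ_a^{2\lambda}\,\mathrm EZ_\rho^{-2\lambda}\bigr)^{1/2}\le e^{-2cj+c(j+1)}.$$

For a prior on a shell, the left side of (7) is therefore at most $e^{2c}$.

For a general prior, call the left side $S$. There are at most $2n+1$ shells, and the pseudo posterior is a convex combination of the pseudo posteriors of the priors conditioned on them. Hence $S\le(2n+1)e^{2c}$.

Finally, apply this bound to $N$ independent copies of the experiment, with the product prior on $\mathcal P^{nN}$. The pseudo posterior factorizes, so $S^N\le(2nN+1)e^{2c}$. Taking $N$th roots and letting $N\to\infty$ gives $S\le1$.

(ii) Choose $t\in(\rho^*,\rho)$, and $w,q_0$ with $m_{w,q_0}(t)>0$. Draw $p$ from $\Pi_t(\cdot|\,X)$. The pairs $(X_i,p_i)$, for $i\le k$, are i.i.d., so the law of large numbers gives $k^{-1}\log L_p\to m_{w,q_0}(t)$ in probability. This proves the assertion for $\Pi_t$, with $\eta=m_{w,q_0}(t)/2$. Passing to $\Pi_\rho$ reweights by an increasing function of $L_p$, which can only increase the mass of $\{L_p\ge e^{\eta k}\}$. □

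The priors in (ii) satisfy $d_n^2(p,q)\le2k_n$, and $k_n$ may grow arbitrarily slowly. Thus overfitting above $\rho^*$ is compatible with nearly parametric contraction rates.

The same failure occurs for i.i.d. data in a regression model over $\mathcal P$. Attach to each $X_i$ a covariate that is uniform on $[0,1]$. Let the prior assign independent draws from $w$ to $n^3$ equal cells. With probability at least $1-1/n$ the covariates fall in different cells, and then we are in situation (ii) with $k=n$.

## 4. Computing the critical power

The definition of $\rho^*$ involves all priors. In exponential families it reduces to a comparison of pairs of densities.

**Theorem 4.1.** *Let $p_\theta(x)=e^{\theta x-b(\theta)}$ be a nondegenerate exponential family on $\mathbb R$. Let $\theta$ range over a compact interval $\Theta$ of positive length in the interior of the natural parameter space. Then (2) holds and*

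$$\rho^*(\mathcal P)=t^*(\mathcal P)=\inf_{\theta\ne\theta'}t(\theta,\theta'),$$

*where $t(\theta,\theta')$ solves*

$$b'\bigl(\theta'+t(\theta-\theta')\bigr)=\frac{b(\theta)-b(\theta')}{\theta-\theta'}.$$

*The value is $1/2$ if and only if the family is a normal location family.*

*Proof.* We have

$$\log\rho_t(p_\theta,p_{\theta'})=b\bigl(\theta'+t(\theta-\theta')\bigr)-tb(\theta)-(1-t)b(\theta').$$

For $t=-\delta$ close to zero this is $O((\theta-\theta')^2)$ uniformly on $\Theta$, while $t=1/2$ gives $h^2\gtrsim(\theta-\theta')^2$. This proves (2). Differentiation identifies $t(\theta,\theta')$, and shows that for $0<\rho\le t^*$,

$$(\theta-\theta')\,b'\bigl(\theta'+\rho(\theta-\theta')\bigr)\le b(\theta)-b(\theta'),\qquad\theta,\theta'\in\Theta.\tag{10}$$

By Lemma 2.1 it suffices to deduce that $m_{w,q}(\rho)\le0$ for every $w$ and $q=p_{\theta_0}$.

Let $[\theta_1,\theta_2]$ be the convex hull of the support of $w$, and draw $\hat\theta$ from $w_\rho(\cdot|\,X)$. Given $\hat\theta=\theta$, the observation has distribution

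$$d\nu_\theta(x)\propto e^{\rho\theta x-g(x)}p_{\theta_0}(x)\,d\mu(x),\qquad g(x)=\log\int p_u^\rho(x)\,dw(u).$$

The function $g$ is convex. For every $\varepsilon>0$ we have $\rho\theta x-g(x)\le\varepsilon|x|+C_\varepsilon$, uniformly in $\theta\in[\theta_1,\theta_2]$. Hence $\nu_\theta$ is defined on this whole interval, and its mean $M(\theta)$ has derivative $\rho\operatorname{var}\nu_\theta$.

Suppose that $M(\theta)=b'(u)$ for some $u\in\Theta$. We claim that $\operatorname{var}\nu_\theta\le b''(u)$; this is the standard sign change argument of [17]. The density $f=d\nu_\theta/dP_u$ is log concave, and $f-1$ is orthogonal to $1$ and $x$ under $P_u$. The set $\{f\ge1\}$ is an interval. If it equals $[x_1,x_2]$, integrating $(x-x_1)(x-x_2)(f-1)\le0$ proves the claim. If it is unbounded, the same argument with a linear or constant factor gives $f=1$ almost everywhere.

Define $T(\theta)\in[\theta_1,\theta_2]$ by letting $b'(T(\theta))$ be the point of $[b'(\theta_1),b'(\theta_2)]$ nearest to $M(\theta)$. Where $T$ takes interior values, the claim gives

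$$0\le T'(\theta)=\frac{\rho\operatorname{var}\nu_\theta}{b''(T(\theta))}\le\rho.$$

So $T$ is a nondecreasing contraction of $[\theta_1,\theta_2]$, and has a fixed point $\theta^*$.

If $\theta>\theta^*$, then $T(\theta)\le\theta^*+\rho(\theta-\theta^*)<\theta_2$. Consequently

$$M(\theta)\le b'(T(\theta))\le b'\bigl(\theta^*+\rho(\theta-\theta^*)\bigr).$$

If $\theta<\theta^*$, the reverse inequalities hold. In both cases (10) yields

$$(\theta-\theta^*)M(\theta)\le b(\theta)-b(\theta^*).$$

Since $\mathrm EX=b'(\theta_0)$, we conclude that

$$\begin{aligned}m_{w,q}(\rho)&=\mathrm E\bigl[(\hat\theta-\theta^*)M(\hat\theta)-b(\hat\theta)\bigr]+(\theta^*-\theta_0)b'(\theta_0)+b(\theta_0)\\&\le b(\theta_0)+(\theta^*-\theta_0)b'(\theta_0)-b(\theta^*)\le0.\end{aligned}$$

Finally, $t^*=1/2$ if and only if $t(\theta,\theta')=1/2$ for all pairs. By Taylor expansion this is equivalent to $b'''=0$ on $\Theta$. As $b$ is analytic, it is then quadratic. □

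Two examples have closed forms.

- For the Poisson family, $t(\theta,\theta')=\Delta^{-1}\log((e^\Delta-1)/\Delta)$ with $\Delta=\theta-\theta'$. This increases in $\Delta$, so means in $[\lambda,\lambda e^B]$ give $\rho^*=r(B)$.
- For gamma distributions with a fixed shape, or centred normal distributions, $t(\theta,\theta')=1/\Delta-1/(e^\Delta-1)$ with $\Delta=\log(\theta/\theta')$. This decreases in $\Delta$, so means (respectively variances) in $[\lambda,\lambda e^B]$ give $\rho^*=1/B-1/(e^B-1)$.

For $e^B=10$ these values are approximately $0.408$ and $0.323$. By Theorem 3.1 they are the thresholds for the corresponding regression models with arbitrary priors.

In general, pairs do not suffice. On three points let

$$q=(\tfrac34,\tfrac18,\tfrac18),\qquad p_1=(\tfrac12,\tfrac12-\varepsilon,\varepsilon),\qquad p_2=(\tfrac12,\varepsilon,\tfrac12-\varepsilon).$$

Then $t(p_1,p_2)=1/2$. As $\varepsilon\downarrow0$, the points $t(p_i,q)$ tend to the minimizer of $\frac34(\frac23)^t+\frac184^t$, which is approximately $0.31$. However, for $w$ uniform on $\{p_1,p_2\}$ we have $m_{w,q}(t)\to\frac14\log\frac{32}{27}>0$ for every $t\in(0,1)$. Thus $\rho^*\to0$, while $t^*$ stays away from zero.

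For nonparametric density models we have the following bound.

**Theorem 4.2.** *If $p\le e^Bp'$ for all $p,p'\in\mathcal P$, then (2) holds and $\rho^*(\mathcal P)\ge r(B)$. For every $\rho\in(r(B),1]$ there are an i.i.d. model with this property, a true density in it, priors $\Pi^n$ and $\eta>0$ such that $\Pi^n_\rho(L_p\ge e^{\eta n}|\,X)\to1$ in probability.*

*Proof.* Condition (2) holds with $\delta=1$, since

$$\rho_{-1}(p,q)-1=\int\frac{(p-q)^2}p\,d\mu\le(1+e^{B/2})^2h^2(p,q).$$

As $p$ varies, $\ell_p$ stays in an interval of length $B$. Therefore $|\psi'''|\le B\psi''$, which we exploit as in [3]. It shows that $\psi''(t)$ is at least $\psi''(\rho)e^{-B(t-\rho)}$ for $t\ge\rho$, and at most this quantity for $t\le\rho$. Hence

$$\psi(1)-\psi'(\rho)=\int_\rho^1(1-t)\psi''(t)\,dt-\int_0^\rho t\psi''(t)\,dt\ge\psi''(\rho)\,\frac{B-e^{B\rho}(1-e^{-B})}{B^2}.$$

For $\rho\le r(B)$ the right side is nonnegative, and so $m(\rho)\le\mathrm E\psi(1)\le0$.

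For the converse, take the two Bernoulli densities $p$ and $q$ with success probabilities $\pi e^{-B}$ and $\pi$. For small $\pi$ their ratios are at most $e^B$, and $t(p,q)\to r(B)$ as $\pi\downarrow0$. By Lemma 2.1 this two-point model has critical power below $\rho$ for small $\pi$. The regression model over it, described after Theorem 3.1, has the required properties. □

## 5. Credible sets

Let $\mathcal M\subset\mathcal P^n$ be a model that contains $q$ and carries $\Pi$. Given a credibility level $\gamma\in(0,1)$, let $\tau$ be the largest number with $\Pi_\rho(p:p(X)\ge\tau|\,X)\ge\gamma$. Define

$$\hat C_y=\{p\in\mathcal M:p(X)\ge e^{-y}\tau\},\qquad y\ge0.$$

Thus $\hat C_0$ is the likelihood credible set. Its threshold is a quantile of the likelihood under the pseudo posterior, and does not require the norming constant. Probabilities below are outer probabilities where necessary.

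**Corollary 5.1.** *Assume (2), let $0<\rho<\rho^*(\mathcal P)$, and take $s,c$ from (7). For every $n$, $\Pi$, $q$, $y\ge0$ and $R>0$,*

$$\mathrm P(q\notin\hat C_y)\le\frac{e^{-sy}}\gamma,\qquad\mathrm P\bigl(d_n(q,\hat C_0)\ge R\bigr)\le\frac{e^{-cR^2}}\gamma,$$

$$\mathrm P(q\notin\hat C_0)\le\frac1\gamma\Bigl(e^{-cR^2}+\mathrm E\Pi_\rho\bigl(p:d_n(p,q)<R\,|\,X\bigr)\Bigr).$$

*In the situation of Theorem 3.1(ii), on the other hand, $\mathrm P(q\in\hat C_{y_n})\to0$ whenever $y_n=o(k_n)$.*

*Proof.* If $q\notin\hat C_y$, then $L_p>e^y$ throughout $\hat C_0$, a set of mass at least $\gamma$. On the first two events the integral in (7) is therefore at least $\gamma e^{sy}$ and $\gamma e^{cR^2}$, respectively. Apply Markov's inequality.

For the third bound, $q\notin\hat C_0$ implies $\Pi_\rho(L_p>1|\,X)\ge\gamma$. Now use Markov's inequality and

$$1\{L_p>1\}\le L_p^se^{c(d_n^2-R^2)}+1\{d_n<R\}.$$

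In the last situation, $\tau\ge e^{\eta k_n}q(X)$ with probability tending to one. □

For i.i.d. data $d_n=\sqrt n\,h$. So below the critical power the credible set comes within Hellinger distance $O_P(n^{-1/2})$ of the truth, however badly the prior is chosen. If the pseudo posterior gives vanishing mass to balls around $q$ with radius of order $n^{-1/2}$, then coverage tends to one without any enlargement.

The quality of the prior affects the size of the set. For i.i.d. data, identify $\mathcal M$ with $\mathcal P$ and put

$$I=\int e^{-n\rho h^2(p,q)/2}d\Pi(p),\qquad D_n=\log I-\log\int e^{-n\rho KL(p,q)}d\Pi(p).$$

Let $N_{[\,]}$ denote the Hellinger bracketing number of $\mathcal P$.

**Theorem 5.1.** *For i.i.d. observations and $0<\rho\le1/2$,*

$$\mathrm E\log_+\frac{q(X)}\tau\le\frac2\rho\Bigl(D_n+2+\log\frac1{1-\gamma}\Bigr).$$

*Suppose in addition that $n\varepsilon_n^2\ge1$ and, for a constant $c'$,*

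$$\Pi\bigl(KL(p,q)<\varepsilon_n^2\bigr)\ge e^{-c'n\varepsilon_n^2},\qquad\int_0^{\varepsilon_n}\sqrt{\log N_{[\,]}(u)}\,du\le\sqrt n\,\varepsilon_n^2.$$

*Then $\sup_{p\in\hat C_y}h(p,q)=O_P(\varepsilon_n)$ for every fixed $y$.*

*Proof.* By the maximality of $\tau$,

$$1-\gamma\le\Pi_\rho\bigl(p(X)\le\tau|\,X\bigr)\le\Bigl(\frac\tau{q(X)}\Bigr)^{\rho/2}\frac{Z_{\rho/2}}{Z_\rho}.$$

Since $\rho_t\le1-th^2$ for $t\le1/2$, both $\mathrm EZ_{\rho/2}$ and $\mathrm EZ_\rho$ are at most $I$. The information inequality ([9], Lemma 2.4), applied with the density proportional to $e^{-n\rho KL}$, gives $\mathrm E\log(I/Z_\rho)\le D_n$. Hence $\mathrm E\log_+(Z_{\rho/2}/I)\le1$ and $\mathrm E\log_+(I/Z_\rho)\le D_n+1$. This proves the first assertion.

The prior mass condition gives $D_n\le(\rho+c')n\varepsilon_n^2$. Thus $\log L_p\ge-O_P(n\varepsilon_n^2)$ uniformly on $\hat C_y$. Theorem 1 of [18] provides universal constants $k_1,\dots,k_4>0$ such that

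$$\mathrm P\Bigl(\sup_{h(p,q)\ge\varepsilon}L_p\ge e^{-k_1n\varepsilon^2}\Bigr)\le4e^{-k_2n\varepsilon^2}\quad\text{if}\quad\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\sqrt{\log N_{[\,]}(u/k_3)}\,du\le k_4\sqrt n\,\varepsilon^2.$$

By concavity of the bracketing integral, this applies to every sufficiently large multiple of $\varepsilon_n$. The second assertion follows. □

The last two conditions are those of Theorem 4.1 in [9]. Under them and (2), the sets $\hat C_y$ have both coverage and a diameter of the order of the contraction rate, for $\rho<\rho^*$. Without an entropy condition we make no claim about the diameter.

In finite dimensions $D_n$ is typically bounded. Suppose (2) holds and $\Pi(h\le2\varepsilon)\le2^d\Pi(h\le\varepsilon)$ for all $\varepsilon>0$. Then (3) and the identity

$$\int e^{-uh^2}d\Pi=\int_0^\infty e^{-v}\,\Pi\bigl(h\le\sqrt{v/u}\bigr)\,dv$$

give $D_n\le(d/2)\log(8\kappa)$. By comparison, thresholding at the marginal likelihood loses $(d/2)\log n$ in a regular $d$-dimensional model.

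## 6. Explicit constants

The exponent $s$ in Theorem 3.1 can be traced through the proof, but is then small. For smaller powers a direct argument gives usable values. Its symmetrization step was suggested by the maximum diversity theorem of [10].

**Theorem 6.1.** *Suppose $p\le e^Bp'$ for all $p,p'\in\mathcal P$. Let $\rho,s>0$ satisfy $2\rho+s\le1$ and*

$$\cosh\bigl((2\rho+s)B/2\bigr)\le\cosh^s(B/2).$$

*Then $\mathrm E\int L_p^s\,d\Pi_\rho(p|\,X)\le1$ for all $n$, $\Pi$ and $q\in\mathcal P^n$.*

*Proof.* Put $a=\rho+s$ and $u=2\rho+s$. The ratio $\tanh(uv)/\tanh v$ is nondecreasing in $v>0$. So the derivative of $s\log\cosh v-\log\cosh(uv)$ changes sign at most once on $(0,\infty)$, from positive to negative. It follows that $\cosh(uv)\le\cosh^sv$ for all $|v|\le B/2$.

Write two likelihood ratios for one observation as $L=ze^v$ and $L'=ze^{-v}$. Then

$$\tfrac12\bigl(L^aL'^{-\rho}+L'^aL^{-\rho}\bigr)=z^s\cosh(uv)\le\Bigl(\frac{L+L'}2\Bigr)^s,$$

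and the right side has mean at most one. By the inequality of the means and independence,

$$\mathrm E\bigl(L_p^aL_{p'}^{-\rho}\bigr)\,\mathrm E\bigl(L_{p'}^aL_p^{-\rho}\bigr)\le1,\qquad p,p'\in\mathcal P^n.\tag{11}$$

The Cauchy–Schwarz inequality gives

$$\Bigl(\mathrm E\frac{L_p^a}{Z_\rho}\Bigr)^2\le\mathrm E\bigl(L_p^aL_{p'}^{-\rho}\bigr)\,\mathrm E\frac{L_p^aL_{p'}^\rho}{Z_\rho^2}.$$

Multiply this by the same inequality with $p$ and $p'$ interchanged, and use (11). We obtain

$$\mathrm E\frac{L_p^a}{Z_\rho}\;\mathrm E\frac{L_{p'}^a}{Z_\rho}\le\frac12\,\mathrm E\frac{L_p^aL_{p'}^\rho+L_{p'}^aL_p^\rho}{Z_\rho^2}.$$

Integration with respect to $\Pi\times\Pi$ shows that the finite number $S=\mathrm E(Z_a/Z_\rho)$ satisfies $S^2\le S$. □

For example, if $e^B=10$ we may take $\rho=1/10$ and $s=1/3$. Then $\mathrm P(q\notin\hat C_y)\le e^{-y/3}/\gamma$ for every prior and sample size. We do not know the largest admissible $s$ for powers close to $\rho^*$.
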